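# Rounding to Stratify: A Short Proof of the DynPgm Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of cutting an ordered set of objects into $H$ strata so as to minimize the estimated variance of a count under Neyman allocation. Walenz, Sintos, Roy, and Yang proved that their algorithm DynPgm achieves variance at most $\frac{14}{3}(10H-9)v^*$ or at most $\frac{14}{3}(5H-4)v^*+\varepsilon$, where $v^*$ is the optimum. We give a short, self-contained proof for the same algorithm, hypothesis, and running time. It consists of one rounding step and one telescoping sum, and it yields the stronger bound $\frac43(4H-3)v^*$ with no additive error. Three more lines give the ratio $\frac83$, independent of $H$, when the algorithm rejects small strata.

## 1. Introduction

Stratified sampling is a standard way to estimate how many objects satisfy an expensive predicate. In *learned stratified sampling* [8], a classifier orders the objects, and a small labeled sample determines where to cut this order into strata. A small instance shows how a choice of cuts is judged.

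**Example 1 (two strata).** *Suppose 1000 objects are cut into strata of sizes 600 and 400. Each holds 25 labeled objects, of which 1 and 15 are positive, so the estimated standard deviations are 0.2 and 0.5. With 100 further samples, the estimated variance of the count is*

$$\tfrac1{100}(600\cdot0.2+400\cdot0.5)^2-(600\cdot0.2^2+400\cdot0.5^2)=1024-124.$$

The first parenthesis is called the *auxiliary sum*. Since it is squared, the variance is not a sum of per-stratum costs, and a dynamic program that keeps the best solution for each prefix may miss the optimum. The main theoretical result of Walenz et al. [8, Theorem 3] is that one such program, DynPgm, nevertheless has an approximation guarantee for every number of strata. Their proof expands the square and follows its cross terms through two inductions.

The example suggests a shorter route. When strata are large, the subtracted term is minor, so the auxiliary sum alone can serve as a benchmark. This sum is also linear in the position of a cut between two labeled objects. In the example, moving the cut right past an unlabeled object lowers it by $0.3$. Cuts can therefore be rounded at no loss, provided we choose the direction. We show that these two facts suffice to prove the theorem with better constants.

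## 2. Problem Definition

We are given objects $o_1,\dots,o_N$, ordered by a score. The $m$ *sampled* objects, at indices $\imath_1<\dots<\imath_m$, are labeled positive or negative. A *stratification* $P$ has integer boundaries $0=c_0<c_1<\dots<c_H=N$. Stratum $h$ is the index interval $(c_{h-1},c_h]$, of size $N_h=c_h-c_{h-1}$. If it holds $m_h\ge2$ sampled objects, $p_h$ of them positive, its sample variance is

$$s_h^2=\frac{p_h(m_h-p_h)}{m_h(m_h-1)}.\tag{1}$$

We call $N_hs_h$ the *weight* of the stratum. For a budget of $n$ further samples, the auxiliary sum and the estimated variance under Neyman allocation are

$$X(P)=\sum_h N_hs_h,\qquad V(P)=\frac{X(P)^2}{n}-\sum_h N_hs_h^2.\tag{2}$$

These definitions also apply to stratifications of a prefix $(0,c]$.

Fix integers $N_\sqcup\ge1$ and $m_\sqcup\ge2$. A stratification into $H$ strata is *feasible* if $N_h\ge N_\sqcup$ and $m_h\ge m_\sqcup$ for all $h$. We assume one exists, so $H\le m\le N$. Let $P^*$ be a feasible stratification of least variance, and let $v^*=V(P^*)$. As in [8], arithmetic operations take unit time.

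## 3. Baseline Algorithm and Analysis

This section recalls the algorithm of [8] and the guarantee proved there.

**DynPgm.** Set $\imath_0=0$ and $\imath_{m+1}=N$. The set $B$ of *candidate boundaries* consists of $0$, $N$, and, for $1\le k\le m$ and integers $j\ge0$, the indices

$$\imath_k,\qquad \imath_k+2^j\ \text{ if below }\imath_{k+1},\qquad \imath_k-2^j\ \text{ if above }\imath_{k-1}.$$

The set $T$ of *caps* consists of the powers $2^j$ with $0\le j\le\lceil\log_2(mHN)\rceil$ and the multiples of a parameter $\varepsilon$ in $[0,1]$. A stratum is *allowed* under cap $t$ if its endpoints lie in $B$, its weight is at most $t$, it holds at least $m_\sqcup$ sampled objects, and its size is at least a threshold $\lambda$ discussed below.

For each $t\in T$, the algorithm fills a table. Entry $(c,h)$, for $c\in B$, is either undefined or holds one stratification of $(0,c]$ into $h$ allowed strata. For $h=0$, only $(0,0)$ is defined, with $V=X=0$. For $h\ge1$, the algorithm tries appending each allowed stratum $(b,c]$ to entry $(b,h-1)$, if defined, and keeps a result of least $V$. By (2), appending a stratum of size $M$, standard deviation $s$, and weight $a=Ms$ to a stratification $Q$ gives variance

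$$V(Q)+\frac{a^2+2aX(Q)}{n}-Ms^2.\tag{3}$$

The output is the best entry $(N,H)$ over all caps.

**Size Threshold.** The recurrence printed in [8] has no size test, which corresponds to $\lambda=0$. The analysis there assumes $N_\sqcup\ge4n$ and compares the table with strata of size at least $2n$, so it also covers $\lambda=2n$. We handle every $\lambda$ with $0\le\lambda\le N_\sqcup/2$, which includes both. The benchmark $v^*$ always uses the threshold $N_\sqcup$.

**Known Guarantee.** For $N_\sqcup\ge4n$ and $0<\varepsilon<1$, Theorem 3 of [8] gives the running time in Theorem 1 below, and states that the output variance $v$ satisfies

$$v\le\tfrac{14}{3}(10H-9)\,v^*\quad\text{or}\quad v\le\tfrac{14}{3}(5H-4)\,v^*+\varepsilon.\tag{4}$$

That proof rounds all optimal boundaries to the right and compares variances term by term, losing the factor $\frac{14}{3}$. It then runs two inductions, one for auxiliary sums of at least $1$ and one for smaller sums. Each carries a double sum of cross terms involving later strata.

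## 4. Optimizing the Stratification

Three observations shorten the analysis.

*First*, $X(P^*)^2\le\frac43nv^*$, and this is all we need to know about $v^*$. We may then discard the negative term in (3), after which the recurrence telescopes.

*Second*, we round each boundary of $P^*$ into the adjacent stratum with the larger standard deviation. This cannot increase $X$.

*Third*, since labels are binary, a nonzero weight is at least $1$. Small auxiliary sums therefore need no separate argument.

**DynPgm.** These observations give our main result, which we prove in Appendix A.

**Theorem 1.** *Suppose $N_\sqcup\ge4n$, $0<\varepsilon<1$, and $0\le\lambda\le N_\sqcup/2$. In $O\big(N\log m+(\log N+\frac1\varepsilon)Hm^2\log^2N\big)$ time, DynPgm returns a stratification into $H$ strata with estimated variance*

$$v\le\tfrac43(4H-3)\,v^*.$$

*If also $\lambda\ge2n$, then $v\le\frac83v^*$.*

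For every $H\ge1$ we have $\frac43(4H-3)\le\frac{14}{3}(5H-4)\le\frac{14}{3}(10H-9)$, so both alternatives in (4) always hold. The proof uses only caps that are powers of two. The other caps can thus be dropped, along with the $1/\varepsilon$ term in the running time.

**MinAux.** Neither Theorem 1 nor the theorem of [8] asserts that the output strata have size at least $N_\sqcup$. No analysis of DynPgm can establish this.

**Example 2 (no feasible candidate).** *Let $N=16$, $H=n=m_\sqcup=2$, and $N_\sqcup=8$, with sampled indices $1,5,11,16$. The only feasible stratification cuts at $8$, but the candidates from $5$ to $11$ are $5,6,7,9,10,11$.*

If the full size is required, our first observation offers a remedy: minimize $X$ exactly over feasible stratifications, using a different candidate set. Appendix B describes this algorithm, which we name *MinAux*. It supplements Theorem 1 and is not used in its proof.

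**Theorem 2.** *Suppose $N_\sqcup\ge4n$. In $O(N\log m+Hm^2\log m)$ time, MinAux returns a feasible stratification with estimated variance $v\le\frac43v^*$.*

## 5. Related Work

**Sampling for Approximate Query Processing.** The closest work is that of Walenz et al. [8], and we know of no other proof of their theorem. Besides the algorithm, we take three ideas from them: following a rounded optimum through the table, observing that rounding to $B$ preserves half of each stratum's size, and bounding a stored auxiliary sum by the cap times the number of strata. Our proof differs in the three observations of Section 4 and invokes none of their lemmas. Among later systems, Kang et al. [5] stratify by quantiles of a proxy score, and Yu and Zhao [9] optimize strata under a different cost model.

**Optimal Stratification.** Neglecting the subtracted term in (2) and minimizing $\sum_hN_hs_h$ is classical in survey sampling [4], as is the use of dynamic programming to choose strata [3, 6]. MinAux follows this tradition, and Lemma 1 is an elementary estimate of the resulting error. Brito et al. [2] solve the proportional-allocation problem by shortest paths. Ballin and Barcaroli [1] review current software.

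## 6. Conclusion and Future Work

We have shown that the guarantee for DynPgm follows from rounding in the favorable direction and summing one inequality over the strata. The argument also removes the additive error, and it gives a constant ratio when strata smaller than $2n$ are rejected. We leave open whether the ratio is bounded independently of $H$ when $\lambda=0$, and whether $\frac83$ is tight.

## References

[1] M. Ballin and G. Barcaroli. R packages for optimal stratified sampling: A comparative review. arXiv:2612.11531, 2026.

[2] J. Brito, M. Lila, F. Montenegro, and N. Maculan. An exact algorithm for the stratification problem with proportional allocation. arXiv:0902.3223, 2009.

[3] W. Bühler and T. Deutler. Optimal stratification and grouping by dynamic programming. *Metrika*, 22, 1975.

[4] T. Dalenius and J. L. Hodges, Jr. Minimum variance stratification. *Journal of the American Statistical Association*, 54:88–101, 1959.

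[5] D. Kang, J. Guibas, P. Bailis, T. Hashimoto, Y. Sun, and M. Zaharia. Accelerating approximate aggregation queries with expensive predicates. *PVLDB*, 14, 2021. arXiv:2108.06313.

[6] M. G. M. Khan, N. Nand, and N. Ahmad. Determining the optimum strata boundary points using dynamic programming. *Survey Methodology*, 34(2), 2008.

[7] F. P. Preparata. An optimal real-time algorithm for planar convex hulls. *Communications of the ACM*, 22(7):402–405, 1979.

[8] B. Walenz, S. Sintos, S. Roy, and J. Yang. Learning to sample: Counting with complex queries. *PVLDB*, 13(3). Theorem numbers refer to arXiv:1906.09335, 2019.

[9] Y. Yu and Z. Zhao. Index-assisted stratified sampling for online aggregation. arXiv:2604.28141, 2026.

## Appendix A. Details on DynPgm

**Lemma 1.** *If every stratum of $P$ has size at least $\mu>0$, then $(1-n/\mu)X(P)^2\le nV(P)\le X(P)^2$.*

*Proof.* Substitute $0\le\sum_hN_hs_h^2\le\frac1\mu\sum_h(N_hs_h)^2\le\frac1\mu X(P)^2$ into (2). ∎

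**Lemma 2.** *There is a stratification $P$ with boundaries in $B$ and $X(P)\le X(P^*)$, in which each stratum has the same sampled objects as in $P^*$ and size at least $N_\sqcup/2$.*

*Proof.* For an integer $d\ge1$, let $r(d)$ be the largest power of two not exceeding $d$, and let $r(0)=0$. Thus $d/2\le r(d)\le d$.

Every stratum of $P^*$ holds a sampled object, so each inner boundary $c_h$ satisfies $\imath_k\le c_h<\imath_{k+1}$ for some $1\le k<m$. Move it

- left to $\imath_k+r(c_h-\imath_k)$ if $s_h\ge s_{h+1}$;
- right to $\imath_{k+1}-r(\imath_{k+1}-c_h)$ otherwise.

The new position lies in $B\cap[\imath_k,\imath_{k+1})$. Hence no sampled object changes stratum, and no $s_h$ changes. Every object that changes stratum enters one whose standard deviation is no larger, so $X$ does not increase.

If $f$ and $g$ are the first and last sampled indices in stratum $h$, its size is $(f-c_{h-1})+(g-f)+(c_h-g)$. Each of these three terms stays fixed, grows, or is replaced by its image under $r$. So at least half the size remains. ∎

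*Proof of Theorem 1.* Take $P$ from Lemma 2, with boundaries $c_0,\dots,c_H$ and weights $a_1,\dots,a_H$, and let $L=\sum_ha_h$. Lemma 1, applied to $P^*$ with $\mu=4n$, gives

$$L^2\le X(P^*)^2\le\tfrac43nv^*.\tag{5}$$

By (1), either $s_h=0$ or $1/m_h\le s_h^2\le1$. Since $m_h\le N_h$, either $a_h=0$ or $1\le a_h\le N_h$. Thus $L=0$ or $1\le L\le N$. Let $t$ be the least of $1,2,4,\dots$ with $t\ge L$. In both cases, $t\in T$ and $tL\le2L^2$.

Every stratum of $P$ is allowed under cap $t$. So, for $h=1,\dots,H$ in turn, entry $(c_h,h)$ of that table is defined, and one of its options is to append $(c_{h-1},c_h]$ to entry $(c_{h-1},h-1)$. Let $V_h$ and $X_h$ be the variance and auxiliary sum of the stratification stored at $(c_h,h)$, which need not be a prefix of $P$. By (3),

$$nV_h\le nV_{h-1}+a_h(a_h+2X_{h-1}).\tag{6}$$

Here $a_h\le L$, and $X_{h-1}\le(H-1)t$ because each stored stratum has weight at most $t$. Summing (6) from $V_0=0$ gives

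$$nv\le nV_H\le L^2+2(H-1)tL\le(4H-3)L^2.$$

With (5), this proves $v\le\frac43(4H-3)v^*$.

*The constant ratio.* Let $\lambda\ge2n$ and $L_h=a_1+\dots+a_h$. We claim that $nV_h\le2L_h^2$, which is clear for $h=0$. Given the claim for $h-1$, Lemma 1 with $\mu=2n$ yields $X_{h-1}^2\le2nV_{h-1}\le4L_{h-1}^2$. Then (6) gives

$$nV_h\le2L_{h-1}^2+a_h^2+4a_hL_{h-1}\le2L_h^2.$$

Hence $nv\le2L^2\le\frac83nv^*$.

*Running time.* Sorting the sample by score and locating each object in it by binary search determines $\imath_1,\dots,\imath_m$ in $O(N\log m)$ time. We have $|B|=O(m\log N)$ and $|T|=O(\log N+\frac1\varepsilon)$. With each candidate, record the numbers of sampled objects and of positive sampled objects up to it. With each entry, record $V$, $X$, and a back pointer. Then (1) and (3) take constant time, so all tables together take $O(|T|\,H\,|B|^2)$ time. ∎

## Appendix B. Details on MinAux

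For $0\le k\le m$, let *gap* $k$ be the interval of indices $c\in\{0,\dots,N\}$ such that $(0,c]$ holds exactly $k$ sampled objects. Call the endpoints of the gaps *anchors*; they include $0$ and $N$. Let $B'$ consist of the indices $p+jN_\sqcup$ in $[0,N]$, where $p$ is an anchor and $j$ is an integer with $|j|\le H$. Then $|B'|=O(mH)=O(m^2)$. The next lemma is an instance of the usual vertex argument from linear programming.

**Lemma 3.** *Some feasible stratification of least $X$ has all its boundaries in $B'$.*

*Proof.* Among the feasible stratifications of least $X$, take one with the least sum of boundaries. Split $c_0,\dots,c_H$ into maximal runs whose consecutive members differ by exactly $N_\sqcup$. It suffices to show that every run contains an anchor.

Suppose a run contains none. Shifting it by $+1$ or $-1$ keeps each boundary in its gap. The two strata flanking the run are larger than $N_\sqcup$, so both shifts are feasible. They change $X$ by opposite amounts, which must be zero by minimality. The shift by $-1$ then contradicts our choice. ∎

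*Proof of Theorem 2.* Set $D[0,0]=0$ and $D[c,0]=\infty$ for $c>0$. For $c\in B'$ in gap $l$, MinAux computes

$$D[c,h]=\min_b\ \{D[b,h-1]+(c-b)\,s_{k,l}\}.$$

Here $b$ ranges over the members of $B'$ with $b\le c-N_\sqcup$ whose gap $k$ satisfies $k\le l-m_\sqcup$. The value $s_{k,l}$ is the sample standard deviation of sampled objects $k+1,\dots,l$, and an empty minimum is $\infty$.

Since $X$ is additive over strata, Lemma 3 shows that backtracking from $D[N,H]$ gives a feasible stratification $P$ of least $X$. By Lemma 1,

$$nV(P)\le X(P)^2\le X(P^*)^2\le\tfrac43nv^*.$$

For the running time we use a standard structure, the dual of the online planar convex hull [7]. It maintains the pointwise minimum, or *envelope*, of up to $q$ linear functions, with $O(\log q)$ amortized time per insertion or evaluation.

Fix $h$ and scan $c\in B'$ upward, skipping $c<N_\sqcup$, where $D[c,h]=\infty$. As soon as $b\le c-N_\sqcup$, insert $x\mapsto D[b,h-1]-bx$ into an envelope $E_k$ for the gap $k$ of $b$. Infinite functions are omitted throughout. Then

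$$D[c,h]=\min_{0\le k\le l-m_\sqcup}\{E_k(s_{k,l})+c\,s_{k,l}\}.$$

Let $k_0$ be the gap of $c-N_\sqcup$. The envelopes with $k>k_0$ are empty. We evaluate the term $k=k_0$ directly, if it is in range. The envelopes with $k<k_0$ are final, so their terms are fixed linear functions of $c$ while $l$ is unchanged. We keep these terms in one more envelope, extended as $k_0$ grows and rebuilt when $l$ changes.

Each pair $(k,l)$ and each member of $B'$ costs $O(1)$ envelope operations, for $O(m^2\log m)$ time per value of $h$. Sorting $B'$ fits within this bound, and the preprocessing of Appendix A adds $O(N\log m)$. ∎
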